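# A Short Proof of the Expected Approximation Error of Multi-label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label ranking orders the relevant labels of an instance but does not give their description degrees. Lu and Jia measured the resulting loss by the EAE (expected approximation error), and their main theorem expresses it in closed form. However, their proof needs two inductions on iterated integrals, each starting from a guessed formula. In this paper, we give a short, self-contained proof of the same theorem for every number of labels and every admissible pair of margins. The main observation is that the EAE depends only on the mean and the total variance of a sorted uniform sample. Symmetry gives the mean. The mean then gives the total variance, because sorting a vector does not change its length. The only integral we evaluate is $\int_0^1x^2\,\mathrm{d}x=1/3$.

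## 1 Introduction

A label distribution [5] records how strongly each label describes an instance. Since such numbers are expensive to collect, Lu and Jia [6] proposed asking the annotator only for a ranking of the relevant labels. To assess this annotation, they introduced the EAE (expected approximation error), the mean squared distance between a true and an estimated vector of description degrees when both are random subject to the ranking. Their Theorem 1 computes the EAE exactly. It underlies their choice of margin and their comparison of rankings with logical labels.

There are two existing approaches to such a computation. The first is direct integration, as in [6]. It uses one induction for the volume of the admissible region and another for a $2m$-fold integral of the squared distance, where $m$ is the number of relevant labels. The second, familiar when the margins are zero [2, 3], treats the coordinates as order statistics. It derives the density of each coordinate, evaluates beta integrals for its moments, and sums the results. Both approaches compute more than the theorem needs, since the volumes cancel and only the sum of the variances matters.

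Hence, we work with the whole vector at once. On the one hand, an affine map removes the margin and leaves a sorted uniform sample, whose mean is found by ranking one additional point. On the other hand, the sorted sample has the same length as the unsorted one, whose coordinates are independent. These facts prove the theorem without induction, volume formulas, order-statistic densities or beta integrals. They also display the EAE as a sum of three squares.

## 2 Theoretical analysis

### 2.1 Preliminary

We use the model of [6]. A ranking $\boldsymbol\sigma$ lists $m\ge1$ relevant labels in ascending order of description degree. Irrelevant labels have degree zero in both the true and the estimated vector, so we omit their coordinates. Let $z_i$ be the degree of the $i$-th label in the ranking.

For a margin $\delta\ge0$, a vector $\boldsymbol z\in\mathbb R^m$ is consistent with the ranking if $\delta\le z_i\le1$ for all $i$ and $z_i+\delta\le z_{i+1}$ for $i<m$. Equivalently, it lies in the range

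$$
\mathcal S_{\boldsymbol\sigma}^{\delta}=\{\boldsymbol z\mid 0\le z_1-\delta\le z_2-2\delta\le\cdots\le z_m-m\delta\le1-m\delta\}.\tag{1}
$$

This set is nonempty exactly when $\delta\le1/m$. It has positive volume for $\delta<1/m$. For $\delta=1/m$ it is a single point, and the uniform distribution on it means the point mass.

A logical label vector $\boldsymbol l$ only identifies the relevant labels, and its range is $\mathcal S_{\boldsymbol l}^{\delta}=[\delta,1]^m$. The annotator's margin $\delta$ is called implicit, and the margin $\hat\delta$ used for estimation is called explicit. All norms are Euclidean.

### 2.2 Theoretical results

We first write the normalized double integral of [6, Definition 1] as an expectation.

**Definition 1** *Let $\boldsymbol z$ and $\hat{\boldsymbol z}$ be independent and uniform on the ranges $\mathcal S_r^{\delta}$ and $\mathcal S_r^{\hat\delta}$ of an annotation $r$. The EAE of $r$ is $\epsilon_r^{\delta,\hat\delta}=\mathbb E\|\boldsymbol z-\hat{\boldsymbol z}\|^2$.*

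Next, we state the main theorem.

**Theorem 1** (Lu and Jia [6]) *For every ranking $\boldsymbol\sigma$ of $m\ge1$ relevant labels and all $\delta,\hat\delta\in[0,1/m]$,*

$$
\epsilon_{\boldsymbol\sigma}^{\delta,\hat\delta}=\frac{m}{6(m+1)}\Big((m+1)^2(\delta^2+\hat\delta^2)-2m(\delta+\hat\delta)-(4m+2)\delta\hat\delta+2\Big).\tag{2}
$$

The complete proof is in Appendix A.1. It produces the formula in the form

$$
\epsilon_{\boldsymbol\sigma}^{\delta,\hat\delta}=\frac{m}{6(m+1)}\Big((2m+1)(\delta-\hat\delta)^2+(1-m\delta)^2+(1-m\hat\delta)^2\Big).\tag{3}
$$

The three terms are the squared bias caused by a wrong margin, the variance of the true vector, and the variance of the estimate. Eq. (3) also explains the optimal explicit margin $((2m+1)\delta+m)/(m+1)^2$ of [6, Corollary 1]. It is the average of $\delta$, which removes the bias, and $1/m$, which removes the variance of the estimate, with weights $2m+1$ and $m^2$.

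The other theorem of [6] follows from the case $m=1$, as shown in Appendix A.2.

**Theorem 2** (Lu and Jia [6]) *For every logical label vector $\boldsymbol l$ with $m$ relevant labels and all $\delta,\hat\delta\in[0,1]$,*

$$
\epsilon_{\boldsymbol l}^{\delta,\hat\delta}=\frac m6\big(2\delta^2+2\hat\delta^2-\delta-\hat\delta-3\delta\hat\delta+1\big).\tag{4}
$$

## 3 Related work

Two lines of research are close to this paper. The first studies inexpensive annotations for label distributions. The model and both theorems are due to Lu and Jia [6], and their induction is the only earlier proof of Theorem 1 with general margins that we know of. Later papers treat rankings with ties [7] and ternary labels [8]. We have not compared our argument with the proofs for those variants.

The second studies order statistics. For $\delta=\hat\delta=0$, Eq. (2) gives $m/(3(m+1))$, the known mean cost of the optimal quadratic matching between two uniform samples on $[0,1]$. See Bobkov and Ledoux [2] for the approach through beta distributions, and Caracciolo et al. [3] for general exponents through Selberg integrals. One could extend the beta approach to Theorem 1 by rescaling. It would require establishing and summing the individual variances $i(m+1-i)/((m+1)^2(m+2))$. Our proof neither derives nor quotes these variances.

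Each device we use is classical. Ranking an additional uniform point is a form of the billiard argument associated with Bayes [1]. The invariance of the sum of squares under sorting is a standard identity for order statistics [4], used for example by Wu and Tong [10, Eq. (15)] to check computed moments. Subtracting the minimum gaps, as in Eq. (1), is the usual change of variables for the hard-rod gas of Tonks [9]. Our contribution is to combine them into a proof of Theorem 1.

## 4 Limitations and conclusion

**Limitations.** 1) As in [6], the results concern unnormalized description degrees. Normalization is not affine, so the proof does not give the error between normalized label distributions. 2) The proof relies on the uniform distributions and the squared Euclidean loss in Definition 1.

**Conclusion.** We proved the EAE formula for multi-label ranking in full generality from two facts: a new sample point is equally likely to take any rank, and sorting preserves length. The proof also identifies each term of the formula as a squared bias or a variance.

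## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Draw $x_0,x_1,\dots,x_m$ independently and uniformly from $[0,1]$, and let $\boldsymbol u$ be $(x_1,\dots,x_m)$ sorted in ascending order. Since permuting coordinates preserves volume, $\boldsymbol u$ is uniform on $\{0\le u_1\le\cdots\le u_m\le1\}$. Write $\boldsymbol\mu=\mathbb E\boldsymbol u$ and $c=\frac{m}{6(m+1)}$.

Given $\boldsymbol u$, the event $x_0<u_i$ has probability $u_i$. Apart from ties, which have probability zero, this event says that $x_0$ is among the $i$ smallest of the $m+1$ points. All ranks of $x_0$ are equally likely, so

$$
\mu_i=\Pr(x_0<u_i)=\frac{i}{m+1},\qquad \|\boldsymbol\mu\|^2=\frac{1^2+\cdots+m^2}{(m+1)^2}=(2m+1)c.\tag{5}
$$

Sorting preserves length, so $\mathbb E\|\boldsymbol u\|^2=\mathbb E[x_1^2+\cdots+x_m^2]=m/3=(2m+2)c$. Hence

$$
\mathbb E\|\boldsymbol u-\boldsymbol\mu\|^2=\mathbb E\|\boldsymbol u\|^2-\|\boldsymbol\mu\|^2=c.\tag{6}
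$$

Now put $z_i=i\delta+(1-m\delta)u_i$. Scaling and translation preserve uniformity, so by Eq. (1), $\boldsymbol z$ is uniform on $\mathcal S_{\boldsymbol\sigma}^{\delta}$. Construct $\hat{\boldsymbol z}$ in the same way from $\hat\delta$ and an independent copy $\hat{\boldsymbol u}$ of $\boldsymbol u$. Substituting $i=(m+1)\mu_i$ gives

$$
\boldsymbol z-\hat{\boldsymbol z}=(\delta-\hat\delta)\boldsymbol\mu+(1-m\delta)(\boldsymbol u-\boldsymbol\mu)-(1-m\hat\delta)(\hat{\boldsymbol u}-\boldsymbol\mu).
$$

The first term is constant, and the other two are independent with mean zero. All cross terms in the squared norm therefore have expectation zero, and Eqs. (5) and (6) give

$$
\mathbb E\|\boldsymbol z-\hat{\boldsymbol z}\|^2=c\Big((2m+1)(\delta-\hat\delta)^2+(1-m\delta)^2+(1-m\hat\delta)^2\Big).
$$

This is Eq. (3), and expanding the three squares gives Eq. (2). $\square$

### A.2 Proof of Theorem 2

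*Proof.* For each relevant label, $z_i$ and $\hat z_i$ are independent and uniform on $[\delta,1]$ and $[\hat\delta,1]$. These are the ranges of a ranking with one label, so Theorem 1 gives

$$
\mathbb E(z_i-\hat z_i)^2=\tfrac1{12}\big(4\delta^2+4\hat\delta^2-2\delta-2\hat\delta-6\delta\hat\delta+2\big).
$$

Summing over the $m$ relevant labels gives Eq. (4). $\square$
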